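# The Limits of Data Coherence in the Stability Analysis of SAM and SGD: Tight Bounds at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent analyses of stochastic gradient descent (SGD) and Sharpness-Aware Minimization (SAM) predict the largest stable learning rate at a minimum from the Hessian and a coherence matrix, which records how per-example Hessians align. We determine how accurate any such prediction can be. We allow the predictor the whole Hessian spectrum and every trace of a product of at most $k$ per-example Hessians. The value $k=4$ already covers the coherence matrices of both algorithms.

For the squared loss at interpolation, with $n$ examples and batch size $B\le n/2$, this information fixes the SGD threshold only up to a worst-case factor
$$\Theta\Big(1+\frac1k\sqrt{\frac{n}{B+k}}\Big).$$
For SAM we find the factor at every perturbation radius, up to universal constants. It becomes logarithmic at large radii. The lower bounds are attained by two minima of one two-layer ReLU network on one training set.

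## 1 Introduction

An overparameterized network can fit its training set in many ways, and an optimizer can settle only at those solutions that are stable under its updates. For gradient descent, the top Hessian eigenvalue decides linear stability. For stochastic methods, it also matters how curvature is divided among the examples (Wu et al., 2018). An exact threshold is known (Mulayoff and Michaeli, 2024), but it is an eigenvalue of an operator on matrices and is hard to relate to the data.

Data coherence is meant to supply that relation. Dexter et al. (2024) introduced the matrix $S_{ij}=\sqrt{\operatorname{Tr}(H_iH_j)}$ and derived a divergence criterion for SGD from its top eigenvalue. Chang and Khanna (2025) extended the approach to SAM, introduced a second coherence matrix, and used both to compare minima of ReLU networks. Each paper pairs its criterion with a stable example, and Dexter et al. leave open whether improvement is possible when $B\ll n$. Could a better use of the coherence matrix determine the threshold? If pairs of examples do not suffice, how many must be examined together?

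We answer both questions up to universal constants. The obstruction is an example whose curvature is much larger than the rest. It is harmless if the other examples damp its direction, and it forces a small learning rate if they do not. Whether they do can depend on a single sign around a long cycle of examples.

**Contributions.**

- **Lower bounds for all coherence criteria.** Two minima can share their Hessian and both coherence matrices while their thresholds differ by a factor $\Omega(\sqrt{n/B})$. This holds for SGD and for SAM at moderate radii.
- **Matching upper bounds at every order.** A constant-factor criterion for SGD exists exactly when the order of coherence is $\Omega(\min\{n^{1/3},(n/B)^{1/2}\})$.
- **A separation between SAM and SGD.** At large radii, pairwise coherence determines SAM's threshold within a factor $\Theta(\log(n/B))$. Removing the logarithm takes order $\Theta(\min\{n^{1/5},(n/B)^{1/4}\})$.
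- **Realization and higher rank.** The lower bounds hold in two-layer ReLU networks. If per-example Hessians may have any rank, no finite order improves on $\sqrt{n/B}$ for SGD.

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Background

**Linearized dynamics.** We use the model of Chang and Khanna (2025). A minimum is described by positive semidefinite matrices $H_1,\dots,H_n$. Their mean $H\ne0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, a list we extend by zeros. Each example enters the batch $\mathcal S_t$ independently with probability $B/n$, and
$$w_{t+1}=\big(I-\eta \hat H_t(I+\gamma H)\big)w_t,\qquad \hat H_t=\frac1B\sum_{i\in\mathcal S_t}H_i .$$
Here $\gamma=\rho/\alpha$, where $\rho$ is the SAM radius and the constant $\alpha$ stands in for the gradient norm. SGD is the case $\gamma=0$. Throughout, $1\le B\le n/2$, and
$$q=n/B-1,\qquad \kappa=\gamma\lambda_1 .$$
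We call $\kappa$ the normalized radius. The symbols $\lesssim$ and $\asymp$ hide universal constants.

Except in Theorem 3.4, each $H_i$ has rank at most one. This holds for a scalar-output network that interpolates under the loss $\frac12(f_w(x)-y)^2$, since then $H_i=\nabla f_w(x_i)\nabla f_w(x_i)^\top$.

**Stability criterion.** The minimum is stable if $\sup_t\mathbb E\|w_t\|^2<\infty$ for $w_0\sim\mathcal N(0,I)$. The stable learning rates form an interval $(0,\eta^*]$ (Lemma B.1).

**Definition 1 (Coherence of order $k$).** The coherence of order $k$ is the indexed collection
$$\operatorname{Tr}(H_{i_1}\cdots H_{i_j}),\qquad 1\le j\le k,\quad i_1,\dots,i_j\in[n].$$
Two minima are *$k$-twins* if they have the same coherence of order $k$ and their mean Hessians have the same spectrum.

Order two determines $S$ and the coherence measure $\sigma=\lambda_{\max}(S)/\max_i\lambda_{\max}(H_i)$. Order four determines, for every $\gamma$, the SAM coherence matrix
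$$S^{\rm SAM}_{ij}=\sqrt{\operatorname{Tr}[(I+\gamma H)H_i(I+\gamma H)H_j]}$$
and its normalizer $\max_i\lambda_{\max}((I+\gamma H)H_i)$.

**Definition 2 (Optimal gap).** $R_k(n,B,\kappa)$ is the supremum of the ratio of the thresholds of two $k$-twins at normalized radius $\kappa$, over all dimensions.

Given these statistics, the best divergence criterion flags the learning rates above every compatible threshold. The best stability criterion certifies those below every compatible threshold. Thus $R_k$ is exactly the worst-case gap between the two best criteria.

## 3 Main Results

### 3.1 Stochastic gradient descent

**Theorem 3.1 (Optimal gap for SGD).** For all $k\ge2$,
$$R_k(n,B,0)\asymp 1+\frac1k\sqrt{\frac n{B+k}} .$$
The lower bound is attained by two minima with identical mean Hessians such that, for every set of at most $k$ examples, one orthogonal map takes their Hessians at the first minimum to their Hessians at the second.

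**Discussion.** Let $\ell_{\max}=\max_i\lambda_{\max}(H_i)/n$. Lemma B.1 gives the elementary bounds
$$\max\{\lambda_1,\,2\sqrt q\,\ell_{\max}\}\le 2/\eta^*\le\lambda_1+q\,\ell_{\max}. \tag{1}$$
These locate the threshold within a factor $1+\sqrt q/2$ using just two numbers. By Theorem 3.1, adding the entire coherence matrix, or coherence of any fixed order, improves this worst-case factor by at most a constant. The existing one-sided criteria therefore cannot be sharpened into a characterization.

The gap is bounded exactly when $k^2(B+k)=\Omega(n)$. The required order is $\sqrt{n/B}$ for large batches, and it saturates at $n^{1/3}$ once $B\le n^{1/3}$.

### 3.2 Sharpness-aware minimization

**Theorem 3.2 (Optimal gap for SAM).** Let $k\ge2$, $s=1+k/B$ and $\kappa_*=k^2\sqrt s$. Then
$$R_k(n,B,\kappa)\asymp\begin{cases}1+\dfrac1k\sqrt{\dfrac{q}{s+\kappa\sqrt s}}, & 0\le\kappa\le\kappa_*,\\[3mm] \log\Big(2+\dfrac{\sqrt q}{\kappa_*}\Big)+\dfrac{\sqrt{q\log(2+\kappa/\kappa_*)}}{\kappa}, & \kappa\ge\kappa_*.\end{cases}$$
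The lower bound is attained by pairs with the additional properties in Theorem 3.1.

Theorem 3.1 is the case $\kappa=0$. The lower bound is proved in Appendix B.2 and the upper bound in Appendix B.3.

**Discussion.** For bounded $k$ and $\kappa$, the gap is $\Theta(\sqrt{n/B})$, as for SGD. For every $\kappa\ge\sqrt q$, the formula reduces to
$$R_k\asymp\log\Big(2+\frac1{k^2}\sqrt{\frac n{B+k}}\Big).$$
In this regime the view that coherence governs stability is correct up to a logarithm. The ascent step strengthens the damping in a curved direction, but it strengthens the sampling noise there too, so the threshold becomes less sensitive to how much damping is present. The remaining logarithm counts the scales of curvature over which one example can be spread without changing the statistics.

### 3.3 Realization in two-layer ReLU models

Consider the network $f_w(x)=W_2\,\mathrm{ReLU}(W_1x+b)$ with inputs in $\{-1,1\}^d$, labels $y=x[0]x[1]$ and squared loss. All parameters are trained.

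**Theorem 3.3 (Twins in one network).** For all $n,B,\kappa$ and $k\ge2$, there are a training set of $n$ distinct inputs and two interpolating parameter vectors of one such network with the following properties.

1. They compute the same function, and no pre-activation vanishes on the training set.
2. They are $k$-twins.
3. Their thresholds at normalized radius $\kappa$ differ by a factor $\gtrsim R_k(n,B,\kappa)$.

**Discussion.** The lower bound survives when the criterion also knows the data, the architecture and the learned function.

### 3.4 Hessians of arbitrary rank

**Theorem 3.4.** Let $n\ge3$. For every $k$ there are $k$-twins of unrestricted rank, in which each $H_i$ has the same spectrum at both minima, whose thresholds differ by a factor at least $\sqrt q/(7(1+\kappa))$.

**Conclusion.** Coherence of fixed order leaves a polynomial gap for SGD and a logarithmic gap for SAM at large radius. For rank-one Hessians, Theorem 3.2 gives the order needed to close the gap at every batch size $B\le n/2$ and every radius.

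**Limitation.** Our results concern mean-square stability of the linearized update, with Bernoulli sampling and a fixed SAM normalization. They are worst-case statements, and the training set in Theorem 3.3 is designed rather than sampled. Exact twins use orthogonal pairs of gradients. When there are no such pairs, order three determines the Gram matrix up to sign changes. By the continuity in Lemma B.1, however, small perturbations of our pairs retain the gap while their statistics agree to any prescribed precision.

## A Related Work

**Linear stability and coherence.** The closest works are Dexter et al. (2024) and Chang and Khanna (2025). Their optimality results exhibit a stable minimum with prescribed $\lambda_1$ and $\sigma$. They do not constrain criteria that use the full matrix $S$ or higher orders. Chang and Khanna (2026) apply coherence to unlearning. Wu et al. (2022), Zhou et al. (2025) and Deng and Pang (2026) derive necessary conditions for stability from assumptions on the gradient noise.

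**Exact criteria.** Formula (2) below is the threshold of Mulayoff and Michaeli (2024), who build on Ma and Ying (2021), adapted to the present update. Cai et al. (2026) extend that threshold to momentum. The matrix in Lemma B.1 is a version of the matrix of squared $H^2$ norms used in control theory for multiplicative noise; see Bamieh and Filo (2018) and their references. The upper bound in (1) is of the type proved by Ma et al. (2018). We claim no novelty for these tools.

**Moments and spectra.** Kong and Valiant (2017) and Jin et al. (2023) study what low-order moments reveal about a spectrum, and the latter use locally identical cycles. In our problem the spectrum is known, and the unknown is how it is divided among the examples. Products of Gram entries around cycles are the invariants studied by Chien and Waldron (2016). Lemma B.2 adapts to two variables a device from the analysis of conjugate gradients: place roots at the large eigenvalues and use a Chebyshev polynomial for the others (Axelsson and Lindskog, 1986). The memorizing neurons in Appendix B.4 follow Wen et al. (2023).

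## B Proofs

### B.1 Identities and definitions

Write $H_i=nv_iv_i^\top$, so that $H=\sum_iv_iv_i^\top$. The Gram matrix $K=(v_i^\top v_j)$ has eigenvalues $\lambda_1,\dots,\lambda_n$, with orthonormal eigenvectors $\xi_1,\dots,\xi_n$. Put
$$\Lambda=\frac2{\eta^*},\qquad P=I+\gamma H,\qquad \mu(x)=x+\gamma x^2,\qquad h(x,y)=\frac{2\mu(x)\mu(y)}{\mu(x)+\mu(y)},$$
with $h(0,0)=0$. Then $\mu(\min\{x,y\})\le h(x,y)\le2\mu(\min\{x,y\})$.

With $\circ$ denoting the entrywise product, define
$$\Phi_K(F)=\sum_{a,b}F(\lambda_a,\lambda_b)\,(\xi_a\circ\xi_b)(\xi_a\circ\xi_b)^\top,\qquad N=\|\Phi_K(h)\|.$$
The map $\Phi_K$ is linear and takes pointwise inequalities to semidefinite inequalities. It satisfies $\Phi_K(f(x)g(y))=f(K)\circ g(K)$, and in particular $\Phi_K(1)=I$.

**Lemma B.1.** The minimum is stable exactly when $\eta\le\eta^*$. Moreover,
$$\max\{\mu(\lambda_1),qN\}\le\Lambda\le\mu(\lambda_1)+qN,\qquad \frac1n\sum_a\mu(\lambda_a)\le N\le\max_iv_i^\top Pv_i .$$
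The quantity $N$ is continuous in $(K,\gamma)$, and (1) holds when $\gamma=0$.

*Proof.* The iterate $P^{1/2}w_t$ follows SGD with vectors $\tilde v_i=P^{1/2}v_i$ and Hessian $\tilde H=\mu(H)$. Its random update matrix $U$ is symmetric. Its second moment evolves by the self-adjoint operator
$$\mathcal T(X)=\mathbb E[UXU]=(I-\eta\tilde H)X(I-\eta\tilde H)+\eta^2q\sum_i(\tilde v_i^\top X\tilde v_i)\,\tilde v_i\tilde v_i^\top$$
on symmetric matrices.

Since $\mathcal T$ preserves the semidefinite order, $\mathcal T^t(I)$ is bounded if and only if $\|\mathcal T\|\le1$. Since $|\operatorname{Tr}(XUXU)|\le\operatorname{Tr}(|X|U|X|U)$, this norm is the top eigenvalue of $\mathcal T$. Expanding $\langle X,\mathcal TX\rangle\le\|X\|_F^2$ shows that stability is equivalent to $\eta\Lambda\le2$, with
$$\Lambda=\sup_{X=X^\top,\ \tilde HX\ne0}\frac{\operatorname{Tr}(X\tilde HX\tilde H)+q\sum_i(\tilde v_i^\top X\tilde v_i)^2}{\operatorname{Tr}(X\tilde HX)}. \tag{2}$$

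The first term alone has supremum $\mu(\lambda_1)$. For the second, write $\mu_a=\mu(\lambda_a)$ and use an eigenbasis of $H$ in which $\tilde v_i(a)=\sqrt{\mu_a}\,\xi_a(i)$ on the range of $H$. The denominator is $\sum_{a,b}\frac{\mu_a+\mu_b}2X_{ab}^2$, and
$$(\tilde v_i^\top X\tilde v_i)_i=\sum_{a,b}X_{ab}\sqrt{\mu_a\mu_b}\;\xi_a\circ\xi_b .$$
The squared norm of this linear map, relative to the denominator, is $\|\Phi_K(h)\|$. Restricting to symmetric $X$ loses nothing, because the map annihilates antisymmetric matrices. This proves the bounds on $\Lambda$. Substituting $Y=P^{1/2}XP^{1/2}$ also gives
$$N=\sup_{Y=Y^\top,\ HY\neq0}\frac{\sum_i(v_i^\top Yv_i)^2}{\operatorname{Tr}(YHYP^{-1})}. \tag{3}$$

We have $(\tilde v_i^\top X\tilde v_i)^2\le\|\tilde v_i\|^2\|X\tilde v_i\|^2$ and $\sum_i\|X\tilde v_i\|^2=\operatorname{Tr}(X\tilde HX)$. Therefore
$$\text{any set }\mathcal I\text{ of examples contributes at most }\max_{i\in\mathcal I}v_i^\top Pv_i\text{ to the quotient in (3).} \tag{4}$$
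This gives the upper bound on $N$. The lower bound is the Rayleigh quotient of $\Phi_K(h)$ at the all-ones vector. Continuity holds because $\Phi_K(h)$ is a principal submatrix of $h(K\otimes I,I\otimes K)$ and $h$ is jointly continuous in $(x,y,\gamma)$.

Finally, let $\gamma=0$ and let $X$ project onto the longest $v_i$. With $a=\operatorname{Tr}(XH)$, formula (2) gives $\Lambda\ge a+q\ell_{\max}^2/a\ge2\sqrt q\,\ell_{\max}$. This completes (1). ∎

**Normalization.** At fixed $\kappa$, a common rescaling of the Hessians leaves ratios of thresholds unchanged. In B.2 and B.3 we therefore take $\lambda_1=1$ and $\gamma=\kappa$.

Define $b_*>0$ by $s\mu(b_*)=1+\kappa$. Since $s\mu(s^{-1/2})\ge1+\kappa$, we have $b_*\le s^{-1/2}$. Solving the quadratic gives $1/b_*\asymp s/(1+\kappa)+\sqrt{s\kappa/(1+\kappa)}$. Treating $\kappa\le1$ and $\kappa\ge1$ separately, we obtain
$$s(1+\kappa b_*)=\frac{1+\kappa}{b_*}\asymp s+\kappa\sqrt s . \tag{5}$$
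In particular, $b_*\asymp s^{-1/2}$ when $\kappa\ge\kappa_*$.

### B.2 Proof for the lower bound in Theorem 3.2

**Signed cycles.** Let $p=4k$. In $\mathbb R^p$, take the edge vectors
$$a_j=\tfrac12(e_j+e_{j+1})\quad(j<p),\qquad a_p^\pm=\tfrac12(e_p\pm e_1).$$
Let $C_\pm$ be the sum of their outer products. Conjugation by $\operatorname{diag}((-1)^j)$ turns $4C_+$ and $4C_-$ into the periodic and antiperiodic cycle Laplacians. The eigenvalues of $C_+$ and $C_-$ are therefore $\sin^2(\pi j/p)$ and $\sin^2(\pi(j+\frac12)/p)$, respectively, for $0\le j<p$.

All these eigenvalues lie in $[p^{-2},1]$, except for a simple zero of $C_+$ with unit eigenvector $\zeta=p^{-1/2}((-1)^j)_j$. The unit vector $u_0=k^{-1/2}(e_2+e_4+\dots+e_{2k})$ satisfies $u_0^\top\zeta=1/2$.

For an integer $J\ge1$ chosen below, define
$$D_\pm=\bigoplus_{l=1}^J2^{-l}b_*C_\pm,\qquad u=J^{-1/2}(u_0,\dots,u_0),\qquad z=J^{-1/2}(\zeta,\dots,\zeta),$$
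$$\delta_J=\frac{2^{-J}b_*}{p^2},\qquad M=\frac1{\delta_J}+\frac\kappa J,\qquad \ell=\sqrt{\frac{1+\kappa}{qM}} .$$
All nonzero eigenvalues of $D_\pm$ lie in $[\delta_J,b_*/2]$. For now, assume
$$\ell\le\delta_J,\qquad kJ\le n/20. \tag{6}$$

**The two minima.** Put $\nu=16sb_*/q$. To *split* a vector $v$ is to use $r=\lceil\|v\|^2/\nu\rceil$ examples, each with vector $v/\sqrt r$. Together they contribute $vv^\top$ to $H$.

The parameter space consists of two blocks $\mathbb R^{pJ}$ and one extra coordinate. The examples are as follows.

- In each block, split every edge vector of the $l$-th cycle, scaled by $\sqrt{2^{-l}b_*}$, for $l=1,\dots,J$.
- In block 1, add one *heavy* example with vector $\sqrt\ell\,u$.
- In block 2, split $\sqrt\ell\,u$.
- Give all remaining examples the same vector along the extra coordinate, with total curvature $1$.

At the first minimum, the cycles of block 1 have sign $+$ and those of block 2 have sign $-$. At the second minimum, marked by primes, these signs are reversed.

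The edges use at most $2pJ+pb_*/\nu\le8kJ+n/4$ examples, since $k/s\le B$. The next two items use at most $2+n/32$. By (6), at least $n/4$ examples remain. Each block of $H$ has norm at most $b_*\le1$, so $\lambda_1=1$. By (5), every example except the heavy one satisfies
$$v_i^\top Pv_i\le16(1+\kappa)/q. \tag{7}$$

**They are twins.** The two blocks of $H$ are $D_++\ell uu^\top$ and $D_-+\ell uu^\top$. The matrix $H'$ has the same blocks in the other order, so the Hessians are identical after a permutation of coordinates.

Fix a set $\mathcal I$ of at most $k$ examples. In each cycle, some edge $j\in\{2k,\dots,p-1\}$ has no example in $\mathcal I$. Negate the coordinates $j+1,\dots,p$ of that cycle. This fixes $u_0$, preserves each other edge $a_i$ with $i<p$ up to sign, and sends $a_p^\pm$ to $-a_p^\mp$. Doing this in every cycle gives an orthogonal map that sends $v_i$ to $\pm v_i'$ for all $i\in\mathcal I$. The minima are thus $k$-twins with the properties stated in Theorem 3.1.

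**The first minimum needs a small learning rate.** Work in block 1, and let $P_0=I+\kappa D_+$. The projection of $u$ onto $\ker D_+$ is $z/2$. By (6), $\kappa\ell\,u^\top P_0^{-1}u\le\kappa\ell/4+1$. The Sherman–Morrison formula gives
$$z^\top P^{-1}z=1-\frac{\kappa\ell/4}{1+\kappa\ell\,u^\top P_0^{-1}u}\le\frac8{8+\kappa\ell}.$$
Take $Y=zz^\top$ in (3). The numerator is $\ell^2/16$, and $z^\top Hz=\ell/4$. Hence
$$\Lambda\ge qN\ge\frac{q\ell}4+\frac{q\kappa\ell^2}{32}. \tag{8}$$

**The second minimum tolerates a large one.** We bound the contribution of the heavy example to (3). Entries of $Y$ outside block 1 only increase the denominator. On block 1 we have $H'\succeq D_-$, and (6) gives $P'\preceq2(I+\kappa D_-)$. In an eigenbasis of $D_-$, with eigenvalues $d_a$, the denominator is therefore at least
$$\frac14\sum_{a,b}Y_{ab}^2\,\frac{\max\{d_a,d_b\}}{1+\kappa\min\{d_a,d_b\}} .$$
By Cauchy–Schwarz, the contribution is at most
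$$4\ell^2\,\mathbb E\,\frac{1+\kappa\min\{Z,Z'\}}{\max\{Z,Z'\}},$$
where $Z,Z'$ are independent and each selects $d_a$ with probability $u(a)^2$.

We have $Z\ge\delta_J$. Also $Z=2^{-l}Z_0$, with $l$ uniform on $[J]$ and independent of $Z_0$. For fixed $Z_0$ and $Z'$, the ratios $\min/\max$ sum over $l$ to at most $4$, by two geometric series. The contribution is thus at most $4\ell^2(1/\delta_J+4\kappa/J)\le16\ell^2M$. Together with (4), (7) and Lemma B.1, this gives $\Lambda'\le33(1+\kappa)$. By (8),
$$\frac\Lambda{\Lambda'}\gtrsim\sqrt{\frac q{(1+\kappa)M}}+\frac\kappa M. \tag{9}$$

**Choice of $J$.** Let $\Gamma$ be the expression in Theorem 3.2. Since $R_k\ge1$, we may assume that $\Gamma$ exceeds a large universal constant.

*Case $\kappa\le\kappa_*$.* Take $J=1$. Then $1/\delta_1=32k^2/b_*\ge\kappa$, so $M\asymp k^2/b_*$. By (5), the first term of (9) is $\asymp\Gamma$. Also $\ell/\delta_1\lesssim1/\Gamma$ and $k\lesssim\sqrt q/\Gamma$, so (6) holds.

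*Case $\kappa\ge\kappa_*$.* Put $A=\sqrt q/\kappa_*$ and $T=\kappa/\kappa_*\ge1$. Then
$$\Gamma=\log(2+A)+\frac AT\sqrt{\log(2+T)}\lesssim1+A,$$
so $A$ is large. Take $J=1+\lfloor\frac12\log_2\min\{A,T\}\rfloor$.

Since $1/\delta_J\asymp2^J\kappa_*$ and $J2^J\lesssim T$, we get $M\asymp\kappa/J$. It follows that $\ell/\delta_J\asymp2^J\sqrt J/A\lesssim A^{-1/4}$ and $kJ\le\kappa_*J\lesssim\sqrt{q/A}$. Thus (6) holds, and (9) becomes
$$\Lambda/\Lambda'\gtrsim J+(A/T)\sqrt J .$$
If $T\le A$, then $J\asymp\log(2+T)$ and $\log(2+A)\le\log(2+T)+A/T$. If $T\ge A$, then $J\asymp\log(2+A)$ and $(A/T)\sqrt{\log(2+T)}\le\sqrt{\log(2+A)}$. Either way, $\Lambda/\Lambda'\gtrsim\Gamma$. ∎

### B.3 Proof for the upper bound in Theorem 3.2

**Lemma B.2.** Let $m\ge1$ and let $\theta>0$ satisfy $\theta\ge\lambda_m/m^2$. There is a polynomial $Q_\theta(x,y)$ of total degree at most $3(m-1)$ such that
$$\tfrac12\le(x+y+\theta)\,Q_\theta(x,y)\le2\qquad\text{for all eigenvalues }x,y\text{ of }K.$$

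*Proof.* Write $\bar x=x+\theta/2$, and likewise $\bar y$ and $\bar\lambda_j$. Put $z=\bar x+\bar y$. With $T_m$ the Chebyshev polynomial, define
$$\pi_j=\prod_{a\le j}\Big(1-\frac{\bar x}{\bar\lambda_a}\Big)\Big(1-\frac{\bar y}{\bar\lambda_a}\Big),\qquad \chi(z)=\frac{T_m\big(1+\frac{\theta-z}{m^2\theta}\big)}{T_m(1+m^{-2})},$$
$$Q_\theta=\sum_{j=1}^{m-1}\frac{\pi_{j-1}}{\bar\lambda_j}+\pi_{m-1}\frac{1-\chi(z)}z .$$
Since $\chi(0)=1$, this is a polynomial of the stated degree.

Let $x,y$ be eigenvalues. If $\pi_{j-1}\ne0$, then $x,y\le\lambda_j$. Hence every $\pi_j$ lies in $[0,1]$. For $c,c'\in[0,1]$, the number $1-(1-c)(1-c')$ lies between $(c+c')/2$ and $c+c'$. Consequently
$$\pi_{j-1}-\pi_j\le z\pi_{j-1}/\bar\lambda_j\le2(\pi_{j-1}-\pi_j).$$

If $\pi_{m-1}\ne0$, then $\theta\le z\le\theta+2m^2\theta$. On this interval $|\chi|\le1/2$, since convexity gives $T_m(1+m^{-2})\ge1+T_m'(1)/m^2=2$. Summing over $j$ places $zQ_\theta$ between $1-\pi_{m-1}/2$ and $2-\pi_{m-1}/2$. ∎

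Now let $K,K'$ belong to arbitrary $k$-twins. We bound $\Lambda/\Lambda'$. Set
$$m=\lceil k/10\rceil,\qquad b=\max\{\lambda_m,b_*\},\qquad \delta=b/m^2 .$$
Lemma B.1 gives $\Lambda'\ge1+\kappa=s\mu(b_*)$. It also gives $\Lambda'\ge\max\{1,qm/n\}\,\mu(\lambda_m)\gtrsim s\mu(\lambda_m)$. Thus
$$\Lambda'\gtrsim s\mu(b). \tag{10}$$

**Transfer between twins.** For integers $r,r'\ge1$,
$$\Phi_K(x^ry^{r'})_{ij}=(K^r)_{ij}(K^{r'})_{ij}=n^{-2}\operatorname{Tr}(H_iH^{r-1}H_jH^{r'-1}).$$
So $\Phi_K$ and $\Phi_{K'}$ agree on polynomials of degree at most $k$ that are divisible by $xy$. Consider
$$F_1=\frac{\mu(x)\mu(y)}{\mu(x+y+\delta)},\qquad F_2=\frac{\delta^2xy}{(x+y+\delta)^2}.$$
By Lemma B.2, on the common spectrum these are within a factor $4$ of the polynomials
$$\kappa^{-1}\mu(x)\mu(y)\,Q_\delta Q_{\delta+1/\kappa}\qquad\text{and}\qquad\delta^2xy\,Q_\delta^2,$$
respectively. When $\kappa=0$, replace the first by $xyQ_\delta$. The second has degree at most $2+6(m-1)\le k$. The first has degree at most $4+6(m-1)$, which is at most $k$ when $m\ge2$. Therefore
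$$\Phi_K(F_2)\preceq16\,\Phi_{K'}(F_2),\qquad\text{and}\qquad\Phi_K(F_1)\preceq16\,\Phi_{K'}(F_1)\ \text{ if }m\ge2. \tag{11}$$

**Large eigenvalues.** We have $h\le18F_1$ where $\max\{x,y\}>\delta$, and $F_1\le h$ everywhere. By (11), the part of $\Phi_K(h)$ with $\max\{x,y\}>\delta$ has norm $\lesssim N'$. If $m=1$, then $\delta=1$ and this part is empty.

**Small eigenvalues.** Let $L=K\mathbf 1_{[0,\delta]}(K)$ and $W=\|L\circ L\|$. With $h_0=2xy/(x+y)$, we have $h\le2h_0+2\kappa xy$. The remaining part of $\Phi_K(h)$ is therefore at most $2\Phi_L(h_0)+2\kappa\,L\circ L$. Lemma B.1, applied to $L$ with $\gamma=0$, gives $\|\Phi_L(h_0)\|\le\max_iL_{ii}\le\sqrt W$.

Thus $N\lesssim N'+\sqrt W+\kappa W$. Writing $\omega=qW/\Lambda'$, we obtain
$$\frac\Lambda{\Lambda'}\lesssim1+\sqrt{\frac{q\omega}{\Lambda'}}+\kappa\omega. \tag{12}$$

**Two bounds on $\omega$.** Let $f(x)=\min\{x,\delta\}$. We have $xy\le9F_2$ on $[0,\delta]^2$, and $F_2\le f(x)f(y)$ everywhere. By (11),
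$$W\lesssim\|f(K')\circ f(K')\|.$$
Since $f(x)f(y)\le\delta h(x,y)$ and $qN'\le\Lambda'$, the first bound is
$$\omega\lesssim\delta. \tag{13}$$

For the second bound, suppose $\kappa>0$ and put
$$\theta=\max\Big\{\frac1\kappa,\sqrt{\frac{\Lambda'}{q\kappa}}\Big\},\qquad J'=\log(2+\delta/\theta).$$
Let $I_0=[0,\theta]$ and $I_j=(2^{j-1}\theta,2^j\theta]$ for $j\ge1$. Put $G_j=(f\mathbf 1_{I_j})(K')$.

On $I_0^2$, we have $f(x)f(y)\le\min\{\theta h,\theta^2\}$. Hence
$$\|G_0\circ G_0\|\le\min\{\theta N',\theta^2\}\le\Lambda'/(q\kappa).$$
On $I_j^2$ with $j\ge1$, we have $h\ge\kappa(2^{j-1}\theta)^2$. Hence $f(x)f(y)\le c_jh$ there, where
$$c_j=\frac4\kappa\min\Big\{1,\frac\delta{2^j\theta}\Big\}^2,\qquad\sum_{j\ge1}c_j\lesssim\frac{J'}\kappa .$$
The squares $I_j^2$ are disjoint, so $\sum_{j\ge1}c_j^{-1}G_j\circ G_j\preceq\Phi_{K'}(h)$. By Cauchy–Schwarz, the inequality
$$f(K')\circ f(K')\le2\,G_0\circ G_0+2\Big(\sum_{j\ge1}c_j\Big)\sum_{j\ge1}c_j^{-1}G_j\circ G_j$$
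holds entrywise. The spectral norm is monotone on matrices with nonnegative entries. We conclude that
$$\omega\lesssim J'/\kappa. \tag{14}$$

**Combining the bounds.** By (10), $\Lambda'\gtrsim s\kappa b^2$. So $\delta/\theta\le\delta\sqrt{q\kappa/\Lambda'}\lesssim\sqrt q/\kappa_*$, and (14) yields
$$\kappa\omega\lesssim\log(2+\sqrt q/\kappa_*). \tag{15}$$
This is trivially true for $\kappa=0$ as well.

*Case $\kappa\le\kappa_*$.* By (13), (10) and (5),
$$\frac{q\omega}{\Lambda'}\lesssim\frac q{k^2s(1+\kappa b)}\lesssim\frac q{k^2(s+\kappa\sqrt s)}.$$
Since $k^2(s+\kappa\sqrt s)\le2\kappa_*^2$, the right side of (15) is also at most a constant times the claimed bound. Now apply (12).

*Case $\kappa\ge\kappa_*$.* Let $\tau=b/b_*\ge1$. By (10), $\Lambda'\gtrsim\tau\kappa$. Since $b_*\le s^{-1/2}$,
$$J'\le\log(2+\kappa\delta)\lesssim\tau\log(2+\kappa/\kappa_*).$$
By (14), $q\omega/\Lambda'\lesssim q\log(2+\kappa/\kappa_*)/\kappa^2$. Substituting this and (15) into (12) completes the proof. ∎

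### B.4 Proof for Theorem 3.3

If $\Gamma$ is below the constant fixed in B.2, two copies of a network made of the memorizing neurons below suffice. Otherwise, let $K,K'$ be the Gram matrices constructed in B.2. For $0<\epsilon<1$, set
$$K_\epsilon=(1-\epsilon)K+\epsilon K'+\epsilon I,\qquad K'_\epsilon=\epsilon K+(1-\epsilon)K'+\epsilon I .$$

**The perturbed matrices are twins.** On each set of at most $k$ indices, conjugation by a diagonal sign matrix exchanges the submatrices of $K$ and $K'$. It therefore exchanges those of $K_\epsilon$ and $K'_\epsilon$, and it preserves the cyclic products of entries that give the traces in Definition 1.

For the spectra, define an orthogonal involution $O$ of $\mathbb R^n$ as follows. It swaps corresponding edge examples of the two blocks. It swaps the indicator of the heavy example with the normalized indicator of the examples that split $\sqrt\ell\,u$. It fixes the orthogonal complement of these vectors. Then $OKO=K'$, so $OK_\epsilon O=K'_\epsilon$.

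By Lemma B.1, we can fix $\epsilon$ so small that the threshold ratio is still $\gtrsim R_k$. It remains to realize a common multiple of $K_\epsilon$ and $K'_\epsilon$ as Gram matrices of network gradients.

**Features.** Let $t\in\{-1,1\}^n$ equal $-1$ exactly on the examples that split a closing edge $a_p^\pm$. For each parameter coordinate $c$ in B.2, let $\psi_c=(|v_i(c)|)_i$. Then
$$K_\epsilon=\epsilon I+\sum_c\Big[(1-\epsilon_c)\,\psi_c\psi_c^\top+\epsilon_c\,(t\circ\psi_c)(t\circ\psi_c)^\top\Big]. \tag{16}$$
Here $\epsilon_c=0$ unless $c$ is the first coordinate of a cycle. For such a coordinate, $\epsilon_c\in\{\epsilon,1-\epsilon\}$ and $\psi_c$ is constant on its support. The matrix $K'_\epsilon$ has the same form, with these two values of $\epsilon_c$ exchanged.

**Inputs.** Take a Sylvester–Hadamard matrix of order $d_0\ge\max\{n,4\}$, whose first column is all ones. Let $(1,x_i)$ be its $i$-th row followed by $d_1$ copies of $t_i$. Then $d+1=d_0+d_1$, and
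$$1+x_i^\top x_j=d_0\mathbf 1[i=j]+d_1t_it_j .$$
The vectors $(1,x_i)$ are linearly independent. A neuron can therefore have any activation vector $\psi\ge0$ on the training set, with pre-activation $-1$ off the support $\mathcal A$ of $\psi$. With outgoing weight $a$, its contribution to the Gram matrix of gradients is
$$\psi\psi^\top+a^2d_1(t\circ\mathbf 1_{\mathcal A})(t\circ\mathbf 1_{\mathcal A})^\top+a^2d_0\operatorname{diag}(\mathbf 1_{\mathcal A}).$$

**Neurons.** Let $\beta>0$ be a scale. For each $c$, use two neurons with the same incoming weights and bias. Give them activation vector $\sqrt{\beta(1-\epsilon_c)/2}\;\psi_c$ and outgoing weights $\pm\|\psi_c\|_\infty\sqrt{\beta\epsilon_c/(2d_1)}$. Their outputs cancel everywhere. They contribute $\beta$ times the bracket in (16), plus a nonnegative diagonal matrix proportional to $\beta d_0/d_1$. Choose $d_1$, independently of $\beta$, so that these diagonal matrices sum to at most $(\beta\epsilon/2)I$ in both networks.

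For each $i$, add the memorizing neuron
$$x\mapsto\frac{y_i}{r_i}\,\mathrm{ReLU}\big(r_i(x_i^\top x-d+1)\big),\qquad r_i>0.$$
It outputs $y_i$ at $x_i$ and has negative pre-activation at the other training inputs. The function it computes does not depend on $r_i$. It adds $r_i^2+(d+1)/r_i^2$ to the $i$-th diagonal entry of the Gram matrix, and this can be any number at least $2\sqrt{d+1}$.

Take $\beta=4\sqrt{d+1}/\epsilon$. Each missing diagonal entry is at least $\beta\epsilon/2=2\sqrt{d+1}$, so the $r_i$ can be chosen to make the Gram matrix exactly $\beta K_\epsilon$. The same construction gives $\beta K'_\epsilon$ with the same inputs, width and function. ∎

### B.5 Proof for Theorem 3.4

Fix distinct $z_1,\dots,z_k\in(\frac12,1)$. The map $z\mapsto(\sum_az_a^j)_{j=1}^k$ has an invertible Jacobian there, by the Vandermonde determinant. For a large integer $r$, the inverse function theorem therefore gives $z'\in(\frac12,1)^k$ with
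$$r\sum_a(z'_a)^j+1=r\sum_az_a^j\qquad(1\le j\le k).$$
Let $D$ be diagonal with $r$ copies of each $z_a$ and one entry $0$. Let $D'$ be diagonal with $r$ copies of each $z'_a$ and one entry $1$. Then $\operatorname{Tr}D^j=\operatorname{Tr}D'^j$ for $0\le j\le k$.

Put $\ell=q^{-1/2}$, and define the matrices $H_i/n$ as follows. One heavy example has $\ell I\oplus0$. A group of $\lfloor(n-1)/2\rfloor$ examples shares $0\oplus\ell I$ equally. The others equally share $D\oplus D'$ at the first minimum and $D'\oplus D$ at the second.

The spectra of $H$ and of each $H_i$ agree at the two minima. On each block, a product of at most $k$ Hessians is a multiple of $D^j$ or $D'^j$, with the same coefficient and the same $j\le k$ at both minima. So the minima are $k$-twins.

The coordinates evolve separately. A coordinate with entries $a_i$ in the matrices $H_i/n$, and with $\lambda=\sum_ia_i$, is stable exactly when
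$$\frac2\eta\ge(1+\gamma\lambda)\Big(\lambda+\frac q\lambda\sum_ia_i^2\Big).$$
At the first minimum, the zero of $D$ in block 1 gives $\Lambda\ge q\ell=\sqrt q$.

At the second minimum, $\lambda\le2$ in every coordinate. The heavy example contributes at most $2q\ell^2=2$ to the last term, because $\lambda\ge1/2$ on block 1. The other examples contribute at most $q/\lfloor(n-1)/2\rfloor\le3$. Hence $\Lambda'\le7(1+\kappa)$. ∎
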